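\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\obs}{\mathrm{obs}}
\newcommand{\act}{\mathrm{act}}
\newcommand{\view}{\mathrm{view}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\nm}[1]{\mathit{#1}}
\newcommand{\safe}{\mathit{safe}}
\newcommand{\home}{\mathit{home}}

\title{Tight Bounds for Opacity Games\\ with Imperfect Information on Both Sides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a game with opacity condition, a defender tries to prevent a partially
informed intruder from ever being certain that the current position is secret.
Maubert, Pinchinat and Bozzelli proved that deciding whether a given player wins
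is EXPTIME-complete when the defender sees everything. We remove this assumption
and keep their winning condition, in which the intruder's knowledge does not
depend on the defender's strategy. The intruder's problem is unaffected. The
defender's problem, called \emph{opacity-guarantee}, becomes 2EXPTIME-complete,
and its deterministic time complexity on games with $n$ positions is
$2^{\Theta(\sqrt n\,2^n)}$. This drops to $2^{\Theta(2^n/\sqrt n)}$ if the
defender sees and controls only what the intruder sees, and to $2^{\Theta(n)}$
if he sees all that the intruder sees. The lower bounds are unconditional, and
hold even if the intruder's observations single out just one position. The same
three functions give the number of memory states that the defender needs in the
worst case. In the original model this number is $\Theta(2^n/\sqrt n)$, which
answers a question left open there.
\end{abstract}

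\section{Introduction}

Games with opacity condition were studied by Maubert, Pinchinat and Bozzelli
\cite{MPB} as a model of confidentiality in open systems. Intruder chooses
actions and observes positions only partially. Defender reacts to the actions,
and wins if the set of positions that Intruder considers possible is never
included in a given set of secrets. These games are not determined, so there are
two decision problems: \emph{opacity-violate} asks whether Intruder has a
winning strategy, and \emph{opacity-guarantee} asks the same for Defender. The
main theorem of \cite{MPB} is that both are EXPTIME-complete.

That theorem assumes that Defender has perfect information, which lets him
compute what Intruder knows. A real protection mechanism has its own sensors and
may miss some of the attacker's actions. It then has to reason about all the
states of knowledge that Intruder might be in. In the control of discrete-event
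systems this is done by nesting two power-set constructions \cite{TLSG,Duan},
which for a game with $n$ positions gives $2^{O(n2^n)}$ states. To our knowledge,
it was not known how much of this cost is inherent.

We determine the cost up to a constant factor in the exponent. With a partially
informed Defender, the opacity-guarantee problem is 2EXPTIME-complete and has
time complexity $2^{\Theta(\sqrt n\,2^n)}$. It is therefore provably harder than
the opacity-violate problem, which stays in EXPTIME. We also settle the two cases
in which the players can be compared. If Defender sees and controls only what
Intruder sees, the complexity is $2^{\Theta(2^n/\sqrt n)}$. If he sees all that
Intruder sees, as in \cite{MPB}, it is $2^{\Theta(n)}$.

The upper bounds come from one algorithm and three counting arguments. The
difficulty lies in the lower bounds. Each additional position roughly doubles
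the exponent, so a tight reduction may waste only a constant number of
positions. In particular it cannot spend two positions on each bit of a counter.
We instead build an exact timer that runs for $\Theta(\sqrt m\,2^m)$ rounds on
$m+O(1)$ positions. Intruder's information set runs through the balanced binary
words of length $m$ in the reverse of the cool-lex order of Ruskey and Williams
\cite{RW}, and the true position serves as an end marker.

Two of our results concern the original model. First, the opacity problems are
in PSPACE for blindfold games \cite{MPB}. We show that making one absorbing
position visible already makes opacity-guarantee EXPTIME-complete, whereas
opacity-violate remains in PSPACE. Second, \cite{MPB} leaves open a lower bound
on the memory of Defender's strategies. We show that $\Theta(2^n/\sqrt n)$ states
are necessary and sufficient.

Section~\ref{sec-games} defines the games. Section~\ref{sec-main} states the main
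theorem and proves its upper bounds, then its lower bounds.
Section~\ref{sec-blind} treats players who see nothing or almost nothing.
Section~\ref{sec-related} compares the results with earlier work and transfers
the hardness to supervisory control. Section~\ref{sec-memory} deals with memory,
and Section~\ref{sec-conclusion} lists some remaining questions.

\section{Two-sided games with opacity condition}
\label{sec-games}

Let $\Sigma$, $B$ and $\Gamma$ be finite sets of \emph{actions} of Intruder,
\emph{moves} of Defender, and \emph{observations}. A \emph{two-sided game with
opacity condition} is a tuple $A=(V,\delta,\obs,\act,\view,v_0,S)$. Here $V$ is a
finite set of positions, $v_0\in V$ is the initial position, $S\subseteq V$ is
the set of secrets, and
$\delta:V\times\Sigma\times B\to 2^V\setminus\{\emptyset\}$ is the transition
function. The map $\obs:V\to\Gamma$ gives Intruder's observations, and
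$\act:\Gamma\to2^\Sigma\setminus\{\emptyset\}$ his available actions. The map
$\view$, defined on $V\cup\Sigma$, gives what Defender sees of positions and
actions. We write $n=|V|$, and $|A|$ for the length of the description of $A$. An
observation is identified with the set of positions that carry it. We put
\[
\Delta(v,a)=\bigcup_{b\in B}\delta(v,a,b),
\]
and extend $\Delta$ to sets and to words as usual.

In round $i\ge1$, Intruder selects an action $a_i\in\act(\obs(v_{i-1}))$.
Defender is shown the pair $(\view(v_{i-1}),\view(a_i))$ and selects a move
$b_i$. The play proceeds to an arbitrary position
$v_i\in\delta(v_{i-1},a_i,b_i)$, and Intruder is shown $\obs(v_i)$. A
\emph{strategy} for a player maps the sequence of everything he has been shown to
his next choice.

\begin{definition}
The \emph{information sets} of a play are $I_0=\{v_0\}$ and
$I_i=\Delta(I_{i-1},a_i)\cap\obs(v_i)$. The play is \emph{opaque} if
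$I_i\not\subseteq S$ for all $i$. A strategy of Defender is \emph{winning} if
every play consistent with it is opaque. A strategy of Intruder is \emph{winning}
if no play consistent with it is opaque.
\end{definition}

As in \cite{MPB}, information sets are computed from $\Delta$: Intruder knows the
game but not Defender's strategy. We distinguish the following information
patterns.

\begin{definition}
Defender is
\begin{itemize}
\item \emph{perfectly informed} if $\view$ is injective and $\delta$ is
single-valued;
\item \emph{well informed} if $\view$ is injective on $\Sigma$, and
$\view(u)=\view(v)$ implies $\obs(u)=\obs(v)$ for all positions $u,v$;
\item \emph{dominated} if, whenever $\obs(u)=\obs(v)$, both of the following hold:
\begin{enumerate}
\item[(D1)] $\view(u)=\view(v)$;
\item[(D2)] if $v'\in\delta(v,a,b)$, $u'\in\Delta(u,a)$ and $\obs(u')=\obs(v')$,
then $u'\in\delta(u,a,b)$.
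\end{enumerate}
\end{itemize}
\end{definition}

Condition (D1) says that Defender sees only what Intruder sees. Condition (D2)
says that he controls only what Intruder sees, since transitions that look alike
to Intruder are enabled by the same moves.

\begin{remark}
The games of \cite{MPB} are those with a perfectly informed Defender. Such a
Defender in effect picks the next position in $\Delta(v,a)$, so we describe these
games by giving $\Delta$ alone.
\end{remark}

\begin{definition}
A game is \emph{almost blindfold} if it has a position
$\safe\notin S\cup\{v_0\}$ with $\Delta(\safe,a)=\{\safe\}$ for all $a$, and its
two observations are $\{\safe\}$ and $V\setminus\{\safe\}$.
\end{definition}

All the games that we construct are almost blindfold, with every action always
available.

\section{Opacity-violate and opacity-guarantee problems}
\label{sec-main}

\begin{definition}
Given a two-sided game, the \emph{opacity-violate problem} asks whether Intruder
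has a winning strategy, and the \emph{opacity-guarantee problem} asks whether
Defender has one.
\end{definition}

\begin{theorem}[\cite{MPB}]
\label{th-source}
With a perfectly informed Defender, both problems are EXPTIME-complete. If
moreover there is a single observation, both are PSPACE-complete.
\end{theorem}

Whether a strategy of Intruder is winning does not depend on $\view$, and depends
on $\delta$ only through $\Delta$. Hence the opacity-violate problem is still
EXPTIME-complete for two-sided games, and we turn to the other problem.

We say that a problem has \emph{time complexity} $2^{\Theta(f(n))}$ if a
deterministic Turing machine solves it in time $2^{O(f(n))}|A|^{O(1)}$ and, for
some $\varepsilon>0$, none solves it in time $2^{\varepsilon f(n)}|A|^{O(1)}$.
This section is devoted to the proof of our main result.

\begin{theorem}
\label{th-main}
The opacity-guarantee problem for two-sided games is
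\begin{enumerate}
\item EXPTIME-complete, with time complexity $2^{\Theta(n)}$, if Defender is well
informed;
\item 2EXPTIME-complete, with time complexity $2^{\Theta(2^n/\sqrt n)}$, if
Defender is dominated;
\item 2EXPTIME-complete, with time complexity $2^{\Theta(\sqrt n\,2^n)}$, in
general.
\end{enumerate}
The lower bounds hold for almost blindfold games. In case 1 they hold with a
perfectly informed Defender and a fixed set of actions, in case 2 with $O(n^2)$
actions, and in case 3 with a single-valued $\delta$ and a fixed set of actions.
\end{theorem}

\subsection{Antichain construction for upper bounds}
\label{sec-upper}

We apply Reif's knowledge construction \cite{Reif} on top of the power-set
construction of \cite{MPB}, and prune the result as in antichain algorithms
\cite{DDHR}.

A \emph{world} is a pair $(v,I)$ with $v\in I\subseteq\obs(v)$. A set of worlds is
\emph{bad} if it contains some $(v,I)$ with $I\subseteq S$. For a set $K$ of
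worlds, views $d,c$ and a move $b$, let $\post(K,d,c,b)$ be the set of worlds
\[
\bigl(v',\ \Delta(I,a)\cap\obs(v')\bigr)
\]
such that $(v,I)\in K$, $\view(v)=d$, $a\in\act(\obs(v))$, $\view(a)=c$ and
$v'\in\delta(v,a,b)$. Start from $K_0=\{(v_0,\{v_0\})\}$ and apply $\post$ along a
sequence of $i$ triples $(d,c,b)$. By induction, the result is the set of pairs
$(v_i,I_i)$ over all play prefixes with these views and moves. We call the sets
so obtained \emph{reachable}. A strategy of Defender is winning if and only if no
sequence of views, answered according to the strategy, leads to a bad set.

Order the worlds by $(v,I)\le(u,J)$ if $v=u$ and $I\subseteq J$, and let $\min K$
be the set of minimal elements of $K$. Then $K$ is bad if and only if $\min K$ is
bad. If $(v,I)\le(v,J)$, every successor of $(v,J)$ lies above the successor of
$(v,I)$ obtained with the same $a$, $b$ and $v'$. Therefore
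\[
\min\post(K,d,c,b)=\min\post(\min K,d,c,b).
\]
Define a perfect-information safety game $\widehat A$ whose vertices are the sets
$\min K$ with $K$ reachable. At a vertex $K$ the opponent picks $(d,c)$, Defender
picks $b$, and the next vertex is $\min\post(K,d,c,b)$. Defender must avoid the
bad vertices. By the above, he has the same winning strategies in $A$ and in
$\widehat A$. The game $\widehat A$ can be built from $K_0$ and solved in time
polynomial in $|A|$ and in its number of vertices. We count the vertices with two
known results.

\begin{theorem}
\label{th-count}
A set with $k$ elements has at most $3^{\binom{k}{\lfloor k/2\rfloor}}$
antichains of subsets \cite{Hansel}. It has
$2^{O\left(\binom{k}{\lfloor k/2\rfloor}\right)}$ families of subsets that are
closed under intersection \cite{Alekseev,BDKKS}, and so, by complementation, as
many that are closed under union.
\end{theorem}

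\begin{lemma}
\label{lem-size}
The game $\widehat A$ has $2^{O(\sqrt n\,2^n)}$ vertices. It has
$2^{O(2^n/\sqrt n)}$ vertices if Defender is dominated, and at most $3^n$ if he is
well informed.
\end{lemma}

\begin{proof}
Recall that $\binom{k}{\lfloor k/2\rfloor}=\Theta(2^k/\sqrt k)$. A vertex is
specified by giving, for each $v\in V$, an antichain of subsets of
$V\setminus\{v\}$. So there are at most
$3^{n\binom{n-1}{\lfloor(n-1)/2\rfloor}}=2^{O(\sqrt n\,2^n)}$ vertices.

Let Defender be dominated. We claim that every reachable $K$ has the form
$\{(v,I)\mid v\in I\in\mathcal F\}$ for a family $\mathcal F$ of subsets of $V$.
This holds for $K_0$. Assume it for $K$, and let $(v',I')\in\post(K,d,c,b)$ come
from $(v,I)\in K$ and the action $a$. Given $u'\in I'$, choose $u\in I$ with
$u'\in\Delta(u,a)$. Then $(u,I)\in K$ and $a$ is available at $u$. Moreover
$\view(u)=d$ by (D1), and $u'\in\delta(u,a,b)$ by (D2). Hence
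$(u',I')\in\post(K,d,c,b)$, which proves the claim. Now, for each $v$, the minimal
members containing $v$ are the same in $\mathcal F$ and in its closure under
union. Thus $\min K$ is determined by a union-closed family, and
Theorem~\ref{th-count} applies.

Let Defender be well informed. Then every reachable $K$ has the form
$\{(v,U\cap\obs(v))\mid v\in J\}$ with $J\subseteq U\subseteq V$. Indeed, the
worlds of such a set whose position has view $d$ share one information set $I$,
and $c$ determines the action $a$. So the next set has this form with
$U=\Delta(I,a)$, or is empty. There are $3^n$ pairs $(J,U)$.
\end{proof}

This proves the upper bounds of Theorem~\ref{th-main}.

\subsection{Exact timers}
\label{sec-timers}

The doubly exponential lower bounds rest on the following device. Its set of
current states will be part of Intruder's information set, and its distinguished
run will be the true position.

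\begin{definition}
A \emph{timer} $\mathcal T$ consists of a finite alphabet $Y$, a finite set of
states $P$, a function $N:P\times Y\to2^P\setminus\{\emptyset\}$, sets
$P_0,F\subseteq P$, a state $p_0\in P_0$, and a partial function
$r:P\times Y\to P$ with $r(p,y)\in N(p,y)$ wherever it is defined. A word
$w\in Y^*$ \emph{rings} if $r(p_0,w)$ is defined and $N(P_0,w)\subseteq F$. We call
$\mathcal T$ an \emph{$s$-timer} if some word rings and every ringing word has
length $s$. It is \emph{plain} if $r(p_0,w)$ is defined for all $w$.
\end{definition}

\begin{proposition}
\label{prop-timer}
From an integer $s\ge1$ in binary, one can compute in polynomial time
\begin{enumerate}
\item an $s$-timer with nine letters and $k$ states, where $\sqrt k\,2^k=O(s)$;
\item a plain $s$-timer with $k$ states and $O(k^2)$ letters, where
$2^k/\sqrt k=O(s)$.
\end{enumerate}
\end{proposition}

We need to enumerate words of fixed weight in a very simple way. For a nonempty
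binary word $u$, obtain $g(u)$ by removing the first letter and reinserting it
just after the first factor $01$ of what remains:
\[
g(e\,1^i0^j1\,u')=1^i0^j1\,e\,u'\qquad(e\in\{0,1\},\ i\ge0,\ j\ge1).
\]
If what remains has no factor $01$, then $g(u)$ is undefined. This is the cool-lex
rule of \cite{RW} run backwards. The next lemma is essentially due to Ruskey and
Williams, and we include its short proof. Define lists of words $\mathcal L(i,j)$,
empty if $i=0$ or $j=0$, and otherwise given by
\[
\mathcal L(i,j)\ =\ 1^{i-1}0^j1,\quad \mathcal L(i-1,j)\cdot1,\quad
\mathcal L(i,j-1)\cdot0,
\]
where ${}\cdot e$ appends the letter $e$ to every word of a list.

\begin{lemma}
\label{lem-cool}
For $i,j\ge1$, the list $\mathcal L(i,j)$ has $\binom{i+j}{i}-1$ words, each with
$i$ ones and $j$ zeros. The map $g$ sends each word to the next one, and is
undefined on the last word, which is $01^i0^{j-1}$.
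\end{lemma}

\begin{proof}
The length follows from Pascal's rule. For the rest we use induction on $i+j$.
Since $g(ue)=g(u)e$ whenever $g(u)$ is defined, only the junctions between the
three parts need checking.

If $i\ge2$, then $g(1^{i-1}0^j1)=1^{i-2}0^j1\cdot1$ is the first word of the
second part, and that part ends with $u=01^{i-1}0^{j-1}1$. If $i=1$, the second
part is empty and the first word of the list equals $u$. If $j\ge2$, then
$g(u)=1^{i-1}0^{j-1}1\cdot0$ is the first word of the third part, and that part
ends with $01^i0^{j-1}$. If $j=1$, the third part is empty and $u=01^i$. Finally,
$1^i0^{j-1}$ has no factor $01$.
\end{proof}

The recursion also computes the word of any given rank in time polynomial in
$i+j$.

\begin{proof}[Proof of Proposition~\ref{prop-timer}]
For $m\ge2$, put $h=\lfloor m/2\rfloor$, and let $u_{\rm first}$ and $u_{\rm last}$
be the first and last words of $\mathcal L(h,m-h)$.

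\medskip\noindent\emph{A machine that iterates $g$.}
Its configurations consist of a control state among $q_0,\dots,q_3$ and a word
$e_0e_1\cdots e_m$ over $\{0,1,\bullet\}$, stored in \emph{cells} $0,\dots,m$. The
word has one marker $\bullet$ and $h$ ones. In one step the machine reads $e_1$ and
permutes the cells in one of two ways:
\[
\sigma:\ e_0e_1\cdots e_m\mapsto e_1e_2\cdots e_me_0,\qquad
\tau:\ e_0e_1\cdots e_m\mapsto e_0e_2\cdots e_me_1 .
\]
The table gives the permutation and the next control state. At a dash the machine
halts.
\[
\begin{array}{c|ccc}
 & e_1=0 & e_1=1 & e_1=\bullet\\\hline
q_0 & \sigma,q_1 & \sigma,q_1 & -\\
q_1 & \tau,q_2 & \tau,q_1 & -\\
q_2 & \tau,q_2 & \tau,q_3 & -\\
q_3 & \sigma,q_3 & \sigma,q_3 & \sigma,q_0
\end{array}
\]
For $u=e1^i0^j1u'$ with $j\ge1$, the machine runs as follows, where the arrows
carry numbers of steps:
\[
(q_0,\ {\bullet}u)\xrightarrow{1}
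(q_1,\ e1^i0^j1u'{\bullet})\xrightarrow{i+j+1}
(q_3,\ eu'{\bullet}1^i0^j1)\xrightarrow{|u'|+1}
(q_0,\ {\bullet}g(u)).
\]
This takes $m+1$ steps. If $g(u)$ is undefined, the machine reads the marker in
$q_1$ or $q_2$ and halts. By Lemma~\ref{lem-cool}, the run from
$(q_0,{\bullet}u_{\rm first})$ reaches $C_{\rm end}=(q_0,{\bullet}u_{\rm last})$
after
\[
T_m=(m+1)\left(\binom mh-2\right)=\Theta(\sqrt m\,2^m)
\]
steps. The run is deterministic and finite, so it visits $C_{\rm end}$ only once.
Take the least $m$ with $T_m\ge s$, and let $C_s$ be the configuration that occurs
$s$ steps before $C_{\rm end}$. We compute $C_s$ by finding one word of the list
from its rank and simulating at most $m$ steps.

\medskip\noindent\emph{The first timer.}
Its states are the $m+1$ cells, the four control states and an absorbing state
$\nm{err}$. Thus $k=m+6$, and $\sqrt k\,2^k=O(s)$ by the minimality of $m$. The
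\emph{code} of a configuration is the set formed by its control state and its
$h+1$ cells that do not hold $0$. Let $P_0$ be the code of $C_s$, let $p_0$ be the
cell of $C_s$ that holds the marker, and let $F$ be the code of $C_{\rm end}$.

The letters are the nine pairs $y=(q,e)$ that have an entry $\pi,q'$ in the table.
Write $\pi(i)$ for the cell to which $\pi$ moves the content of cell $i$. The
transitions on $y$ are as follows.
\begin{itemize}
\item $N$ sends each cell $i$ to $\pi(i)$. If $e=0$, it also sends cell $1$ to
$\nm{err}$.
\item $N$ sends $q$ to $q'$. If $e\ne0$, it also sends $q$ to the cell $\pi(1)$.
It sends the other control states to $\nm{err}$.
\item For a cell $i$, we set $r(i,y)=\pi(i)$ if the statements ``$i=1$'' and
``$e=\bullet$'' are both true or both false. In all other cases $r$ is undefined.
\end{itemize}

Suppose that the current set is the code of a configuration $C$ of the run, and
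that $r$ has reached the cell of the marker. Call $(q,e)$ \emph{truthful} if $q$
is the control state of $C$ and $e$ is the content of cell $1$. A truthful letter
leads to the same situation for the successor of $C$. If $C$ has no successor, no
letter is truthful. A letter that is not truthful falls under one of four cases.
\begin{itemize}
\item The control state is wrong. Then $\nm{err}$ enters the set.
\item Exactly one of $e$ and the content of cell $1$ is $\bullet$. Then $r$ is
undefined.
\item We have $e=0$ and cell $1$ holds $1$. Then $\nm{err}$ enters the set.
\item We have $e=1$ and cell $1$ holds $0$. Then the new set has $h+2$ cells. Every
letter sends the cells along a permutation, so their number never decreases
afterwards, whereas $F$ has only $h+1$ cells.
\end{itemize}
In each case neither the word read so far nor any extension of it rings. So a
ringing word is truthful throughout, and leads to the code of a configuration $C$
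of the run. If this code is included in $F$, it equals $F$ by cardinality. Then the
control state of $C$ is $q_0$, so its marker is in cell $0$, and $C=C_{\rm end}$.
Hence the truthful word of length $s$ is the only word that rings.

\medskip\noindent\emph{The plain timer.}
Here one letter performs a whole application of $g$. Take the least $m$ with
$\binom mh-2\ge s$. The states are cells $1,\dots,m$, one control state $q$, and an
absorbing state $\nm{err}$. Thus $k=m+2$ and $2^k/\sqrt k=O(s)$. The code of a
binary word $u$ is $\{q\}\cup\{i\mid u_i=1\}$. Let $F$ be the code of
$u_{\rm last}$, and $P_0$ the code of the word $s$ places before it in the list.
Put $p_0=q$ and $r(q,y)=q$ for all $y$.

The letters are the $O(m^2)$ words $y\in\{0,1\}1^*0^+1$ of length at most $m$. Let
$\pi_y$ send $1$ to $|y|$, send $i$ to $i-1$ for $2\le i\le|y|$, and fix the other
cells. On $y$, the function $N$ sends each cell $i$ to $\pi_y(i)$, and also to
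$\nm{err}$ if $i\le|y|$ and $y_i=0$. It sends $q$ to $q$ and to every $\pi_y(i)$
with $i\le|y|$ and $y_i=1$.

Some letter is a prefix of $u$ exactly when $g(u)$ is defined, and this letter
transforms the code of $u$ into the code of $g(u)$. Any other letter disagrees with
$u$ at some index, and so adds $\nm{err}$ or an extra cell. As before, both are
permanent, and exactly one word rings, of length $s$.
\end{proof}

\subsection{Matching lower bounds}
\label{sec-lower}

We use one-tape alternating Turing machines in the following normal form. On input
$w$, the machine stays within the $s=|w|+2$ cells ${\vdash}w{\dashv}$, and neither
erases nor creates end markers. Every configuration has two successors, numbered
$0$ and $1$ and possibly equal. Every computation reaches an accepting or a
rejecting configuration, which is then its own successor. Every language decidable
in deterministic time $2^{O(|w|)}$ is accepted by such a machine \cite{CKS}.

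Fix such a machine $\mathcal M$. Let $\Lambda$ be the alphabet of cell contents,
that is, tape symbols possibly paired with a state. Put $X=\Lambda\times\{0,1\}$ and
$Z=\{0,1\}\times X$. Consider an infinite word with letters
$z_i=(c_i,\lambda_i,t_i)\in Z$, cut into \emph{rows} of $s$ letters. It is a
\emph{transcript} of $\mathcal M$ on $w$ if:
\begin{itemize}
\item the $\lambda_i$ of the first row spell the initial configuration;
\item in each row the $t_i$ have a common value $t$, and the next row spells the
successor number $t$;
\item in each row that spells a universal configuration, $t$ equals the first bit
$c_i$ of the row.
\end{itemize}
Suppose that, for each $i$ in turn, one player supplies $c_i$ and another one
answers $(\lambda_i,t_i)$. If $\mathcal M$ accepts $w$, the second player can
produce a transcript that reaches the accepting state, whatever the bits are. If
$\mathcal M$ rejects $w$, the first player can ensure that any transcript produced
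reaches the rejecting state. Indeed, the configuration of a row is determined before
he supplies its first bit.

Successive rows are related by
$\lambda_{i+s}=\mathrm{next}(\lambda_{i-1},\lambda_i,\lambda_{i+1},t_i)$, for a
function $\mathrm{next}$ that depends only on $\mathcal M$. We take it to ignore
$\lambda_{i-1}$ if $\lambda_i$ holds $\vdash$, to ignore $\lambda_{i+1}$ if
$\lambda_i$ holds $\dashv$, and to have a value holding $\vdash$ exactly when
$\lambda_i$ does. Checking a computation through letters at distance $s$ is a
classical technique \cite{MS,Chlebus}.

\paragraph{A perfectly informed Defender.}
Call a finite word over $Z$ \emph{successful} if it is a prefix of a transcript on
$w$, consists of whole rows, and contains the accepting state. A word is
unsuccessful exactly when one of the following holds: its length is not a multiple
of $s$; it contains no accepting state; its first row is wrong; some row breaks the
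conditions on the $t_i$; some $\lambda_{i+s}$ differs from the value given by
$\mathrm{next}$. Each of these is recognized by a nondeterministic automaton with
$O(s)$ states. So we can build in polynomial time a complete nondeterministic
automaton $\mathcal N$, with $O(s)$ states, that accepts exactly the unsuccessful
words.

The game has actions $Z$. Its positions are $v_0$, $\safe$, $\home_0$, $\home_1$ and
the states of $\mathcal N$, which keep their transitions. Every action leads from
$v_0$ to both homes and to the initial states of $\mathcal N$. We put
\[
\Delta(\home_c,(c',x))=
\begin{cases}\{\home_0,\home_1\}&\text{if }c'=c,\\ \{\safe\}&\text{otherwise.}\end{cases}
\]
The secrets are the homes and the non-accepting states of $\mathcal N$. After the
first round, and as long as the play avoids $\safe$, the information set consists of
the two homes and the states that $\mathcal N$ reaches on $a_2\cdots a_i$. It is
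included in $S$ exactly when this word is successful.

If $\mathcal M$ rejects $w$, Defender stays in the homes and uses them to dictate the
bits $c_i$. If Intruder disobeys, the play enters $\safe$. If he obeys, he writes no
successful word. So Defender wins.

If $\mathcal M$ accepts $w$, fix any strategy of Defender. Let Intruder use the bit
$c$ at $\home_c$ and the bit $0$ elsewhere, and write a transcript that reaches the
accepting state. The resulting play avoids $\safe$ and is not opaque.

The complement of every language in $\mathrm{DTIME}(2^{O(|w|)})$ thus reduces to the
opacity-guarantee problem, with $n=O(|w|)$ and a fixed set of actions. This class is
closed under complement and contains an EXPTIME-complete language. By the time
hierarchy theorem it also contains a language that is not decidable in time
$O(2^{|w|})$. Case~1 of Theorem~\ref{th-main} follows.

\paragraph{Word games.}
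In the other two cases Defender writes the transcript and Intruder looks for an
error. Let $X$ be any finite alphabet and $Z=\{0,1\}\times X$. A \emph{rule} is a
regular language $E$ of words over $Z$ in which exactly one letter is underlined. In
round $i$ of the game $G(E,s)$, an opponent picks a bit $c_i$ and \emph{Writer}
answers with $x_i\in X$, which forms the letter $z_i=(c_i,x_i)$. Writer wins if
\[
z_1\cdots z_{i-1}\,\underline{z_i}\,z_{i+1}\cdots z_{i+s}\notin E
\qquad\text{for all }i\ge1 .
\]

\begin{lemma}
\label{lem-rule}
For every machine $\mathcal M$ in normal form there is a rule $E$ such that, for all
$s\ge3$, Writer has a winning strategy in $G(E,s)$ if and only if $\mathcal M$ accepts
$1^{s-2}$.
\end{lemma}

\begin{proof}
Take $X=\Lambda\times\{0,1\}$. Let $q_{\rm in}$ be the initial state, and
$\Lambda_\vdash$ the set of cell contents that hold $\vdash$. Cut a word into
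\emph{blocks} before each letter with $\lambda_i\in\Lambda_\vdash$. Let $E$ consist of
the words $z_1\cdots\underline{z_i}\cdots z_j$, with $i<j$, that satisfy at least one
of these regular conditions:
\begin{enumerate}
\item[(a)] $\lambda_1\cdots\lambda_j$ contains the rejecting state, or is not a prefix
of a word of $(q_{\rm in},{\vdash})\,1^*\,{\dashv}\,\Lambda_\vdash\Lambda^*$;
\item[(b)] in some block the bits $t$ are not all equal, or a universal state occurs
and they differ from the first bit $c$ of the block;
\item[(c)] $\lambda_i\in\Lambda_\vdash$, and $\lambda_l\in\Lambda_\vdash$ for some $l$
with $i<l<j$;
\item[(d)] $\lambda_j\ne\mathrm{next}(\lambda_{i-1},\lambda_i,\lambda_{i+1},t_i)$,
where $\lambda_0={\dashv}$.
\end{enumerate}
A transcript on $1^{s-2}$ without rejecting state satisfies none of them for $j=i+s$.

Conversely, consider a play won by Writer. Then $\lambda_1\in\Lambda_\vdash$ by (a),
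$\lambda_{s+1}\in\Lambda_\vdash$ by (d), and no letter in between holds $\vdash$ by
(c). So by (a) the first row is the initial configuration on $1^{s-2}$. By (d) the
blocks are exactly the rows. By (b), (d) and induction on the rows, the play is a
transcript, and by (a) it has no rejecting state. Writer therefore wins exactly the
non-rejecting transcripts, and the lemma follows.
\end{proof}

\paragraph{From word games to opacity games.}
Let $E$ be a rule, recognized by a complete deterministic automaton $\mathcal D$, and
let $\mathcal T$ be an $s$-timer. We build a game $A(E,\mathcal T)$ in which Intruder
starts the timer at a moment that Defender cannot see.

First extend the timer by two letters $\nm{wait},\nm{start}$ and two states
$\nm{idle},\nm{off}$, with
\[
N(\nm{idle},\nm{wait})=\{\nm{idle}\},\quad r(\nm{idle},\nm{wait})=\nm{idle},\quad
N(\nm{idle},\nm{start})=P_0,\quad r(\nm{idle},\nm{start})=p_0 .
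\]
On every other pair that involves a new letter or a new state, $N$ has the value
$\{\nm{off}\}$ and $r$ is undefined. The game has the following components.
\begin{enumerate}
\item The positions are $v_0$, $\safe$, $\nm{caught}$, the states of $\mathcal D$ and
the states of the extended timer. The secrets are $\nm{caught}$, the accepting states
of $\mathcal D$ and the states in $F$.
\item The actions are the triples $(c,x,y)$, with $(c,x)\in Z$ and $y$ a letter of the
extended timer, and the pairs $(c,\nm{audit})$ with $c\in\{0,1\}$. The view of an
action is its bit $c$. All positions have the same view.
\item The moves are the letters of $X$, and one \emph{spare move} for each position.
\end{enumerate}
For $a=(c,x,y)$ and $v\ne\safe$ we define a nonempty set $N(v,a)$ and, in some cases,
an element $r(v,a)$ of it. For a state of the extended timer they are $N(v,y)$ and
$r(v,y)$. For a state of $\mathcal D$, the set $N(v,a)$ consists of its successor on
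$(c,x)$, this letter being underlined exactly when $y=\nm{start}$. We put
$N(\nm{caught},a)=\{\nm{caught}\}$. The set $N(v_0,a)$ is the union of the sets for
$\nm{idle}$ and for the initial state of $\mathcal D$, and
$r(v_0,a)=r(\nm{idle},y)$. Elsewhere $r$ is undefined.

The transitions from $v\neq\safe$ are single-valued:
\begin{itemize}
\item Under $a=(c,x,y)$, a move $x'\in X$ leads to $r(v,a)$ if $x'=x$ and $r(v,a)$ is
defined, and to $\safe$ otherwise.
\item Under $a=(c,x,y)$, the spare move for $u$ leads to $u$ if $u\in N(v,a)$, and to
a fixed element of $N(v,a)$ otherwise.
\item Under $(c,\nm{audit})$, the moves in $X$ lead to $\safe$ and the spare moves lead
to $\nm{caught}$.
\end{itemize}
Intruder must thus guess Defender's letter to keep the play out of $\safe$. The audit
deters Defender from using spare moves, but Intruder cannot rule them out. This is why
the information set follows $N$ while the true position follows $r$.

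If $\mathcal T$ is plain we also define a game $A^\circ(E,\mathcal T)$, without audits
or spare moves. For $v\ne\safe$ and $a=(c,x,y)$, it has $\delta(v,a,x)=N(v,a)$, and
$\delta(v,a,x')=\{\safe\}$ for $x'\ne x$. Defender is dominated in this game. Indeed,
(D1) is trivial, and (D2) holds because, outside $\safe$, the move $x$ enables exactly
the transitions that avoid $\safe$ and the other moves enable exactly those that enter
it.

\begin{lemma}
\label{lem-arena}
The winning strategies of Defender in $A(E,\mathcal T)$ are exactly the winning
strategies of Writer in $G(E,s)$. The same holds for $A^\circ(E,\mathcal T)$ if
$\mathcal T$ is plain.
\end{lemma}

\begin{proof}
A strategy of Defender is a map $\beta$ from nonempty words of bits to moves. Suppose
that $\beta(c_1\cdots c_i)$ is a spare move, with $i$ minimal. The actions
$(c_l,\beta(c_1\cdots c_l),\nm{wait})$ for $l<i$ keep the play in $\{v_0,\nm{idle}\}$.
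The action $(c_i,\nm{audit})$ then leads to $\nm{caught}$, with information set
$\{\nm{caught}\}\subseteq S$. So we need only consider maps $\beta$ with values in $X$,
which are the strategies of Writer.

Fix such a $\beta$. At $\safe$ the information set is $\{\safe\}\not\subseteq S$, and
$v_0\notin S$, so only prefixes of $j\ge1$ rounds that end outside $\safe$ matter. In
$A(E,\mathcal T)$, their action sequences are exactly the sequences
$(c_l,x_l,y_l)_{l\le j}$ such that $x_l=\beta(c_1\cdots c_l)$ for all $l$ and
$r(\nm{idle},y_1\cdots y_j)$ is defined. For $v\ne\safe$ and $a=(c,x,y)$ we have
$\Delta(v,a)\setminus\{\safe\}=N(v,a)$. The information set therefore consists of
$N(\nm{idle},y_1\cdots y_j)$ and of the state reached by $\mathcal D$.

This set contains one of the non-secret positions $\nm{idle}$ and $\nm{off}$, unless
$y_1\cdots y_j=\nm{wait}^{\,i-1}\,\nm{start}\;w$ with $i\ge1$ and $w\in Y^*$. In that
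case, the prefix exists and its information set is included in $S$ if and only if $w$
rings and $z_1\cdots\underline{z_i}\cdots z_j\in E$, where $z_l=(c_l,x_l)$. A ringing
word of length $j-i$ exists if and only if $j=i+s$. Hence $\beta$ admits a non-opaque
play if and only if it admits a losing play in $G(E,s)$.

For $A^\circ(E,\mathcal T)$ the argument is the same without the condition on $r$. When
$\mathcal T$ is plain, that condition holds anyway for all words
$\nm{wait}^{\,i-1}\,\nm{start}\;w$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{th-main}]
Let $L$ be a set of integers such that $s\in L$ is decidable in time $2^{O(s)}$. Take a
machine in normal form for $\{1^{s-2}\mid s\in L,\ s\ge3\}$, and the rule $E$ of
Lemma~\ref{lem-rule}. Both depend only on $L$. Given $s\ge3$ in binary, compute the two
timers of Proposition~\ref{prop-timer}. Build $A(E,\mathcal T)$ from the first and
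$A^\circ(E,\mathcal T)$ from the second. This takes time polynomial in $\log s$. By
Lemmas~\ref{lem-rule} and~\ref{lem-arena}, Defender wins either game if and only if
$s\in L$.

Each game has $n=k+O(1)$ positions, where $k$ is the size of its timer. So there is a
constant $C$, depending only on $L$, such that $f(n)\le Cs$, where $f(n)=\sqrt n\,2^n$
for the first game and $f(n)=2^n/\sqrt n$ for the second. The first game has a fixed
set of actions and the second has $O(n^2)$ actions.

By padding, $L$ can be chosen 2EXPTIME-complete for binary inputs, which gives the
hardness in cases 2 and 3. By the time hierarchy theorem, $L$ can also be chosen not
decidable in time $O(2^s)$. An algorithm running in time $2^{f(n)/(2C)}|A|^{O(1)}$
would decide this $L$ in time $2^{s/2}(\log s)^{O(1)}$, a contradiction.
\end{proof}

\section{Blindfold and almost blindfold games}
\label{sec-blind}

In both parts of Theorem~\ref{th-source} the two problems have the same complexity.
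One visible position is enough to separate them, unless PSPACE equals EXPTIME.

\begin{theorem}
For almost blindfold games with a perfectly informed Defender, the opacity-guarantee
problem is EXPTIME-complete and the opacity-violate problem is PSPACE-complete.
\end{theorem}

\begin{proof}
The first claim is part of Theorem~\ref{th-main}. For the second, hardness follows from
Theorem~\ref{th-source} by adding an unreachable position $\safe$. For membership, let
$\gamma=V\setminus\{\safe\}$. We show that Intruder wins if and only if
$\Delta(\{v_0\},w)\subseteq S$ for some finite word $w$ over $\act(\gamma)$. Such a word
can be guessed letter by letter in polynomial space, which suffices by Savitch's
theorem.

If $w$ exists, Intruder wins by playing it. Conversely, take a winning strategy, let
$a_1a_2\cdots$ be the actions that it plays while observing $\gamma$, and put
$J_i=\Delta(\{v_0\},a_1\cdots a_i)$. A play that is outside $\safe$ after $i$ rounds has
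information set $J_i\setminus\{\safe\}$. So there is a least $i$ such that this set is
nonempty and included in $S$. If $\safe\in J_i$, some play consistent with the strategy
enters $\safe$ by round $i$, and this play is opaque. Hence $J_i\subseteq S$.
\end{proof}

In a two-sided game Defender may be the one who sees nothing. We call him
\emph{blindfold} if $\view$ is constant.

\begin{theorem}
With a blindfold Defender, the opacity-guarantee problem is EXPSPACE-complete, even for
almost blindfold games in which he is dominated.
\end{theorem}

\begin{proof}
The opponent has no choice in $\widehat A$. So Defender wins if and only if some path
from $K_0$ avoids the bad vertices for more steps than there are sets of worlds. Such a
path can be guessed in exponential space, and Savitch's theorem gives membership.

For hardness, take a set $L$ of integers that is EXPSPACE-complete for binary inputs and
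such that $s\in L$ is decidable in space $O(s)$. It exists by padding. The machine of
Lemma~\ref{lem-rule} can then be taken without universal states, so that the rule $E$
ignores the bits $c_i$. In $A^\circ(E,\mathcal T)$, keep only the actions with $c=0$.
Defender is now blindfold, and the proof of Lemma~\ref{lem-arena} shows that he wins if
and only if $s\in L$.
\end{proof}

\section{Related work}
\label{sec-related}

The games of \cite{MPB} were later embedded in a theory of uniform strategies
\cite{MPB13}, which allows richer epistemic objectives, given by a formula in the input.
Our objective is fixed, and all the hardness comes from the arena.

The closest hardness result that we know is due to Chatterjee and Doyen \cite{CD}. They
prove 2EXPTIME-hardness for three-player reachability games in which the first player is
less informed than the second, also by simulating alternating exponential space. The
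2EXPTIME-hardness in Theorem~\ref{th-main} is in the same spirit. The timers are what
allows us to go from completeness to exact growth rates, and to separate the dominated
case from the general one. For the verification of opacity, as opposed to its
enforcement, Balun, Masopust and Osi\v{c}ka \cite{BMO} give singly exponential lower
bounds under the exponential time hypotheses.

In supervisory control, Tong, Li, Seatzu and Giua \cite{TLSG} enforce opacity under
incomparable observations against an intruder who is unaware of the supervisor. Duan et
al.\ \cite{Duan} treat incomparable observations for edit functions. Both use two nested
power-set constructions. Cui, Ma, Giua and Yin \cite{Cui} discuss what the intruder may
be assumed to know of the supervisor. These models differ from ours in their details,
and we do not claim our exact rates for them. The hardness does carry over once
deadlocks are forbidden, as we now show.

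A \emph{plant} is a nondeterministic automaton with a set of secret states, a set
$\Sigma_m$ of monitored events and a set $\Sigma_c\subseteq\Sigma_m$ of controllable
events. The intruder sees all events but no states. His \emph{estimate} is the set of
states that the plant can reach on the past events. A \emph{supervisor} chooses which
controllable events are enabled, as a function of the past monitored events. It is
\emph{valid} if, after every run that it permits, some event can still occur and the
estimate contains a non-secret state.

\begin{proposition}
Deciding whether a plant has a valid supervisor is 2EXPTIME-hard.
\end{proposition}

\begin{proof}
Start from $A^\circ(E,\mathcal T)$ and delete $\safe$. Replace each transition from $v$
to $v'\in N(v,(c,x,y))$ by a path
\[
v\xrightarrow{\,c\,}(v,c)\xrightarrow{\,x\,}(v,c,x)\xrightarrow{\,y\,}v',
\]
where the three kinds of events are disjoint and the new states are not secret. Let
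$\Sigma_c=X$ and $\Sigma_m=\{0,1\}\cup X$. A valid supervisor enables at least one letter
of $X$ after each bit, and it stays valid if we keep only one such letter. Supervisors of
this kind amount to strategies of Defender, and they cause no deadlock. Their estimates
at the old states are the information sets of the play prefixes that avoid $\safe$. So a
valid supervisor exists if and only if Defender wins.
\end{proof}

\section{Discussion on memory}
\label{sec-memory}

A strategy of Defender has \emph{memory} $\mu$ if it is computed by a transducer with
$\mu$ states that, in round $i$, reads $(\view(v_{i-1}),\view(a_i))$ and outputs $b_i$.
The \emph{memory requirement} of a class of games is the least $\mu(n)$ such that, in
each game of the class with at most $n$ positions that he wins, Defender has a winning
strategy with memory at most $\mu(n)$.

\begin{theorem}
The memory requirement is $2^{\Theta(\sqrt n\,2^n)}$ in general,
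$2^{\Theta(2^n/\sqrt n)}$ for a dominated Defender, $2^{\Theta(n)}$ for a well informed
Defender, and $\Theta(2^n/\sqrt n)$ for a perfectly informed Defender.
\end{theorem}

The last bound settles the question raised in \cite[Section~6]{MPB}. Its upper half
follows the antichain argument of Fijalkow and Horn \cite{FH} and of Colcombet, Fijalkow
and Horn \cite{CFH}.

\begin{proof}
\emph{Upper bounds.} Safety games have positional winning strategies, so the vertices of
$\widehat A$ can serve as memory states. Lemma~\ref{lem-size} gives the first three
bounds.

Let a perfectly informed Defender have a winning strategy, and let $W$ be the set of
worlds $(v_i,I_i)$ that occur in its plays. Every $(v,J)\in W$ satisfies
$J\not\subseteq S$. Moreover, for every available action $a$, there is $v'\in\Delta(v,a)$
with $(v',\Delta(J,a)\cap\obs(v'))\in W$. Let Defender maintain a world
$(v,J)\in\min W$, where $v$ is the current position and $J$ is included in the current
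information set. On $a$ he moves to such a $v'$, and passes to an element of $\min W$
below $(v',\Delta(J,a)\cap\obs(v'))$. This preserves the invariant, so the play is opaque.
As he is shown $v$, he need only store the index of $(v,J)$ among the elements of
$\min W$ with position $v$. By Sperner's theorem there are at most
$\binom{n-1}{\lfloor(n-1)/2\rfloor}$ of them.

\medskip\noindent\emph{Doubly exponential lower bounds.} Take $X=\{0,1\}$, and let $E$ say
that the component $x$ of the last letter differs from the component $c$ of the
underlined letter. Writer wins $G(E,s)$ exactly by playing $x_{i+s}=c_i$ for all $i$. His
memory state after $s$ rounds must then determine $c_1\cdots c_s$, so he needs $2^s$
states. By Lemma~\ref{lem-arena} the same holds for Defender. For a small enough
$\varepsilon>0$ and all large $n$, Proposition~\ref{prop-timer} gives a game with at most
$n$ positions for $s=\lfloor\varepsilon\sqrt n\,2^n\rfloor$, and one with a dominated
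Defender for $s=\lfloor\varepsilon2^n/\sqrt n\rfloor$.

\medskip\noindent\emph{Lower bound for a perfectly informed Defender.} This also covers
the well informed case. Let $m=n-4\ge2$ and $h=\lfloor m/2\rfloor$. The positions are
$v_0$, $\safe$, $\home_0$, $\home_1$ and cells $0,\dots,m-1$. The secrets are the two homes
and the $h-1$ cells $0,\dots,h-2$. The actions are $\nm{rotate}$, $\nm{swap}$, $\nm{erase}$
and $\nm{test}$.
\begin{itemize}
\item From $v_0$, every action leads to both homes and to the cells $0,\dots,h-1$.
\item We put $\Delta(\home_1,\nm{erase})=\Delta(\home_0,\nm{test})=\{\safe\}$. In all
other cases a home leads to both homes.
\item On cells, $\nm{rotate}$ subtracts $1$ modulo $m$, and $\nm{swap}$ exchanges $0$ and
$1$ and fixes the others. The action $\nm{erase}$ sends cell $0$ to $\home_0$ and fixes
the others. The action $\nm{test}$ sends cell $0$ to all the cells, and the others to
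$\home_0$.
\end{itemize}
After the first round, and outside $\safe$, the information set consists of the two homes
and a set $J$ of cells. Defender wins by always moving to $\home_1$ if the new set $J$
contains $0$, and to $\home_0$ otherwise. Indeed, unless the play enters $\safe$, an
$\nm{erase}$ then leaves $J$ unchanged and a $\nm{test}$ fills it, so $|J|\ge h$ throughout.

Now fix any winning strategy with memory $\mu$. The actions $\nm{rotate}$ and $\nm{swap}$
generate all permutations of the cells and never lead to $\safe$. Hence the strategy cannot
allow $|J|<h$ outside $\safe$, since Intruder could then move $J$ into $S$. In particular
Defender moves to a home in the first round: from a cell, $\nm{erase}$ would avoid $\safe$
and give $|J|=h-1$.

For each set $J$ of $h$ cells, choose a nonempty sequence of rotations and swaps that
produces it. The corresponding play prefix ends in a home. Suppose that two different sets
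give the same home and the same memory state. Extend both prefixes by the same number of
rotations, until exactly one of the two sets contains $0$. Defender is still at the same
home in both. If it is $\home_0$, then $\nm{erase}$ shrinks the set that contains $0$. If it
is $\home_1$, then $\nm{test}$ empties the other set. Either way we get $|J|<h$ outside
$\safe$, a contradiction. Therefore $2\mu\ge\binom mh=\Omega(2^n/\sqrt n)$.
\end{proof}

\section{Conclusion and perspectives}
\label{sec-conclusion}

The equal complexity of the two opacity problems in \cite{MPB} depends on Defender's
knowing what Intruder knows. Without this assumption the opacity-guarantee problem is
2EXPTIME-complete. Its time complexity and its memory requirement are both given, up to a
constant factor in the exponent, by counting Defender's states of knowledge. These are pairs
of nested sets when he is well informed, union-closed families when he is dominated, and
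$n$-tuples of antichains in general.

Several questions remain. We have not determined the constants in the exponents. Our tight
lower bound for a dominated Defender uses quadratically many actions, and a plain timer of
the same size over a fixed alphabet would remove this restriction. Finally, we do not know
the exact rates for several intruders with different observations, or for secrets that
concern Defender's own knowledge.

\begin{thebibliography}{99}

\bibitem{Alekseev} V.~B. Alekseev. The number of families of subsets that are closed with
respect to intersections (in Russian). \emph{Diskretnaya Matematika} 1(2):129--136, 1989.

\bibitem{BMO} J.~Balun, T.~Masopust and P.~Osi\v{c}ka. Speed me up if you can: conditional
lower bounds on opacity verification. \emph{MFCS}, 2023. arXiv:2304.09920.

\bibitem{BDKKS} G.~Burosch, J.~Demetrovics, G.~O.~H. Katona, D.~J. Kleitman and
A.~A. Sapozhenko. On the number of databases and closure operations. \emph{Theoretical
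Computer Science} 78(2):377--381, 1991.

\bibitem{CKS} A.~K. Chandra, D.~C. Kozen and L.~J. Stockmeyer. Alternation. \emph{Journal
of the ACM} 28(1):114--133, 1981.

\bibitem{CD} K.~Chatterjee and L.~Doyen. Games with a weak adversary. \emph{ICALP}, 2014.
arXiv:1404.5453.

\bibitem{Chlebus} B.~S. Chlebus. Domino-tiling games. \emph{Journal of Computer and System
Sciences} 32(3):374--392, 1986.

\bibitem{CFH} T.~Colcombet, N.~Fijalkow and F.~Horn. Playing safe, ten years later.
arXiv:2212.12024.

\bibitem{Cui} B.~Cui, Z.~Ma, A.~Giua and X.~Yin. Opacity enforcing supervisory control with
a priori unknown supervisors. arXiv:2604.04070, 2026.

\bibitem{DDHR} M.~De Wulf, L.~Doyen, T.~A. Henzinger and J.-F. Raskin. Antichains: a new
algorithm for checking universality of finite automata. \emph{CAV}, 2006.

\bibitem{Duan} W.~Duan, R.~Liu, M.~P. Fanti, C.~N. Hadjicostis and Z.~Li. Opacity
enforcement by edit functions under incomparable observations. arXiv:2410.08471, 2024.

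\bibitem{FH} N.~Fijalkow and F.~Horn. The surprizing complexity of generalized reachability
games. arXiv:1010.2420, 2010.

\bibitem{Hansel} G.~Hansel. Sur le nombre des fonctions bool\'eennes monotones de $n$
variables. \emph{Comptes Rendus de l'Acad\'emie des Sciences de Paris} 262:1088--1090, 1966.

\bibitem{MPB} B.~Maubert, S.~Pinchinat and L.~Bozzelli. Opacity issues in games with
imperfect information. \emph{GandALF}, 2011. arXiv:1106.1233.

\bibitem{MPB13} B.~Maubert, S.~Pinchinat and L.~Bozzelli. The complexity of synthesizing
uniform strategies. arXiv:1303.0798, 2013.

\bibitem{MS} A.~R. Meyer and L.~J. Stockmeyer. The equivalence problem for regular
expressions with squaring requires exponential space. \emph{13th Symposium on Switching and
Automata Theory}, 1972.

\bibitem{Reif} J.~H. Reif. The complexity of two-player games of incomplete information.
\emph{Journal of Computer and System Sciences} 29(2):274--301, 1984.

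\bibitem{RW} F.~Ruskey and A.~Williams. The coolest way to generate combinations.
\emph{Discrete Mathematics} 309(17):5305--5320, 2009.

\bibitem{TLSG} Y.~Tong, Z.~Li, C.~Seatzu and A.~Giua. Current-state opacity enforcement in
discrete event systems under incomparable observations. \emph{Discrete Event Dynamic
Systems} 28(2):161--182, 2018.

\end{thebibliography}

\end{document}
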